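\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\1}{\mathbf{1}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\lr}{\leftrightarrow}
\newcommand{\R}{\mathcal{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\hE}{\widehat{\mathbf{E}}}
\DeclareMathOperator{\prob}{P}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\V}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Ov}{Overlap}
\DeclareMathOperator*{\avg}{avg}

\title{Semi-Supervised Clustering of Sparse Networks with Cycles:\\ Locating the Information-Theoretic Threshold}
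\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the sparse stochastic block model, a vanishing fraction of revealed labels allows prediction better than chance exactly above the Kesten-Stigum threshold. This is a theorem about trees, on which the labels follow the free Ising measure. We determine what replaces it when the network has cycles. On every unimodular network, a class containing all local limits of sparse graphs and all Cayley graphs, a vanishing fraction of labels suffices if and only if the double random current percolates. The same criterion decides the reconstruction problem, that is, whether the free Ising measure is extremal. It holds at every signal strength, including the critical one. As consequences, there is a single threshold, recovery fails at that threshold on every nonamenable Cayley graph, and recovery is possible whenever the squared edge strength exceeds the bond percolation threshold. The main step compares the decay of posterior correlations with the entropy of a random walk inside the current.
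\end{abstract}

\section{Introduction}
Most sharp results on clustering sparse graphs rely on neighborhoods being trees. This section recalls what is known for trees and why cycles make the problem harder.

\subsection{Clustering with Revealed Labels}
The planted bisection model has $n$ vertices with balanced labels $x_v\in\{\pm1\}$. Two vertices are joined with probability $a/n$ if their labels agree and $b/n$ otherwise, where $a>b>0$. From the graph alone, one can beat chance if and only if
\begin{equation}
\mathrm{SNR}=\frac{(a-b)^2}{2(a+b)}>1
\end{equation}
\citep{MNS15,Mas14,MNS18}. This is the Kesten-Stigum (KS) threshold.

Suppose that a fraction $\rho$ of the labels is revealed, as in \citet{ZMZ14} and \citet{KMS14}. \citet{SS22} showed that for every fixed $\rho>0$, a vote among the revealed neighbors beats chance at every positive SNR. \citet{YP22} proved that local belief propagation is optimal. The threshold reappears as $\rho\to0$. Below it the advantage over chance tends to zero \citep{KMS14}, whereas above it the graph amplifies arbitrarily few labels into a fixed advantage.

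\citet{SS22} caution that the block model does not describe graphs rich in cliques. Geometric graphs and lattices are also far from being trees. We ask when such networks can amplify arbitrarily few labels.

\subsection{Kesten-Stigum Threshold and Percolation}
Near a typical vertex, the planted bisection model is a Galton-Watson tree with Poisson offspring of mean $d=(a+b)/2$. Adjacent labels have correlation $\theta=(a-b)/(a+b)$, and $\mathrm{SNR}=d\theta^2$ \citep{MNS15}. The law of these labels makes sense on any graph.

\begin{definition}[Ising labels]\label{def:ising}
A \emph{network} $G=(V,E,J)$ is a connected, locally finite simple graph with weights $J_e\in(0,\infty)$. For a signal strength $\beta>0$, put $\theta_e=\tanh(\beta J_e)$. If $G$ is finite, the labels $x\in\{\pm1\}^V$ have law
\begin{equation}
\mu_{G,\beta}(x)\propto\prod_{uv\in E}(1+\theta_{uv}x_ux_v).
\end{equation}
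If $G$ is infinite, $\mu_{G,\beta}$ is the limit of these laws along finite subgraphs increasing to $G$. It is called the \emph{free Ising measure}.
\end{definition}

The \emph{reconstruction problem} asks whether the labels very far from a vertex retain information about its own label. On the $d$-ary tree they do if and only if $d\theta^2>1$ \citep{KS66,BRZ95}. \citet{EKPS00} found the threshold on every tree. By \citet{Lyo90}, it is the point at which independent percolation with edge probability $\theta^2$ begins to have infinite clusters.

\subsection{Networks with Cycles}
Recursions are still available when cycles are confined to small pieces of a tree-like structure, as in hypergraph block models \citep{GP23}. For general graphs, one-sided bounds are known. The inequality of \citet{DSS23} bounds posterior correlations by prior ones. \citet{PW20} and \citet{AB20} bound information by independent percolation in synchronization models, where the labels are independent and the edges carry measurements.

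For Ising labels, independent percolation with probability $\theta^2$ gives the wrong answer once there are cycles. On $\mathbb{Z}^k$ with $k$ large, reconstruction begins at $\theta$ of order $1/k$, while that percolation needs $\theta$ of order $1/\sqrt{k}$.

Lattices are understood through random currents \citep{GHS70,Aiz82}. \citet{ADS15} related the percolation of a double current on $\mathbb{Z}^k$ to long-range order, and \citet{Rao20} developed this approach on amenable transitive graphs; see \citet{GPPS26} for recent work. On those graphs our criterion is essentially known. The arguments use uniqueness of the infinite cluster, which keeps distant labels correlated. They do not apply to the situation typical of clustering, where pair correlations tend to zero and information survives only collectively. On nonamenable graphs, \citet{Hut23} used currents to study the onset of magnetization. That is a different transition, located at $d\theta=1$ on the $d$-ary tree.

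\section{Our Results}\label{sec:results}
\citet{Abb18} asked how revealed labels change the fundamental limits of clustering. We answer this question for Ising labels and a vanishing reveal ratio, with no assumption on the cycles of the network.

\begin{definition}[Recovery from few labels]
Let $x\sim\mu_{G,\beta}$, and let $\R$ contain each vertex independently with probability $\rho\in(0,1)$. We observe $G$ and $\tilde x$, where $\tilde x_v=x_v$ on $\R$ and $\tilde x_v=0$ elsewhere. For a root $o\in V$, let
\begin{equation}
\Ov(\rho)=\max_{\hat x_o}\E[x_o\hat x_o\mid o\notin\R]=\E\big[\,|\E(x_o\mid\tilde x)|\ \big|\ o\notin\R\big],
\end{equation}
where $\hat x_o$ ranges over $\pm1$-valued estimators. We say that \emph{recovery from few labels is solvable} if $\lim_{\rho\to0}\Ov(\rho)>0$.
\end{definition}

The limit exists because the overlap is monotone in $\rho$. Our criterion involves the following random subgraph. An edge set is \emph{even} if every vertex has even degree in it.

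\begin{definition}[Double current]\label{def:current}
On a finite network, let $\eta_1,\eta_2$ be even edge sets, each drawn with probability proportional to $\prod_{e\in\eta}\theta_e$. Let $\xi$ contain each edge $e$ independently with probability $\theta_e^2$. With these three sets independent, the \emph{double current} is
\begin{equation}
\omega=\eta_1\cup\eta_2\cup\xi .
\end{equation}
On an infinite network we take the limit in law of $(\eta_1,\eta_2,\xi)$ along finite subgraphs. Let $\K(v)$ be the vertex set of the component, or \emph{cluster}, of $v$ in $\omega$. The double current \emph{percolates} if $\prob(|\K(o)|=\infty)>0$.
\end{definition}

\begin{remark}
This is the support of the sum of two independent sourceless random currents. On a tree $\eta_1=\eta_2=\emptyset$, so $\omega$ is independent percolation with probabilities $\theta_e^2$.
\end{remark}

Our first result holds on every network.

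\begin{theorem}\label{thm:upper}
For every network, root $o$, $\beta>0$ and $\rho\in(0,1)$,
\begin{equation}
\Ov(\rho)^2\le 1-\E\big[(1-\rho)^{|\K(o)|-1}\big].
\end{equation}
\end{theorem}

For the converse, the root should be a typical vertex. A random rooted network $(G,o)$ is \emph{unimodular} if it satisfies the mass transport principle
\begin{equation}\label{eq:mtp}
\bE\sum_{v}\Phi(G,o,v)=\bE\sum_v\Phi(G,v,o)
\end{equation}
for all nonnegative measurable $\Phi$ invariant under isomorphisms. Every local limit of finite networks with uniformly chosen roots is unimodular, and so is every Cayley graph \citep{AL07}. The following is our main result. It needs no bound on the degrees or the weights.

\begin{theorem}\label{thm:main}
Let $(G,o)$ be unimodular and $\beta>0$. For almost every $(G,o)$, the following are equivalent.
\begin{itemize}
\item[(a)] Recovery from few labels is solvable.
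\item[(b)] Reconstruction is solvable: $\lim_{r\to\infty}\E[\E(x_o\mid x_{V\setminus B_r})^2]>0$, where $B_r$ is the ball of radius $r$ around $o$.
\item[(c)] The free Ising measure is not extremal, that is, its tail $\sigma$-field is nontrivial.
\item[(d)] The double current percolates.
\end{itemize}
\end{theorem}

The law of $\eta_1$ is not monotone in $\beta$ \citep{Kla22}, so it is not obvious that (d) has a threshold. Our proof shows that it does. A unimodular network is \emph{ergodic} if every event that does not depend on the root has probability $0$ or $1$.

\begin{theorem}\label{thm:threshold}
Let $(G,o)$ be unimodular and ergodic. There is $\beta_*\in[0,\infty]$ such that (a)--(d) hold almost surely for each $\beta>\beta_*$ and fail almost surely for each $\beta<\beta_*$. If $0<\beta_*<\infty$, they also fail at $\beta_*$ in each of these cases:
\begin{itemize}
\item[(i)] at $\beta_*$, almost surely, $\E[x_ox_v]\to0$ as the distance from $o$ to $v$ grows;
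\item[(ii)] $G$ is a nonamenable unimodular transitive graph and $J\equiv1$.
\end{itemize}
\end{theorem}

Since $\omega\supseteq\xi$, the positive half of the KS theorem extends to all unimodular networks. Trees show that the following bound cannot be improved.

\begin{corollary}\label{cor:ks}
On a unimodular network, recovery from few labels is almost surely solvable whenever independent percolation with probabilities $\theta_e^2$ has an infinite cluster. In particular, if $\theta_e\equiv\theta$, it is solvable when $\theta^2$ exceeds the bond percolation threshold $p_c(G)$.
\end{corollary}

\subsection{Proof Techniques}
Theorem~\ref{thm:upper} is the easier direction. We expand two copies of the posterior over the cluster of $o$ and apply the Cauchy-Schwarz inequality.

The difficulty in the converse is that $\omega$ is not observed, and a second moment calculation would require upper bounds on correlations that we do not have. We argue by contradiction. If few labels are useless, posterior and prior correlations nearly agree at every fixed distance. Posterior correlations are supermultiplicative, so along any stationary walk their exponential decay rate is at most slightly larger than the prior rate. However, their means are square summable. The squared prior correlations bound the connection probabilities of $\omega$, so along a walk that stays in a cluster and has positive entropy, the two rates must differ by at least half of that entropy. We construct such a walk whenever $\omega$ percolates and correlations vanish at infinity.

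Several ingredients are borrowed. Lemma~\ref{lem:twopoint} is a standard consequence of the switching lemma \citep{Aiz82,ADS15}. Lemma~\ref{lem:local} follows an idea of \citet{Leb72}. Our use of Bessel's inequality is close to that of \citet{Cha15} for random fields. Extracting a branching forest from percolation clusters goes back to \citet{BLS99}. Case (ii) of Theorem~\ref{thm:threshold} uses an estimate of Schramm, recorded by \citet{Koz11}. The new step is the comparison of rates in Proposition~\ref{prop:entropy}.

\subsection{Outline}
Section~\ref{sec:upper} proves Theorem~\ref{thm:upper}. Section~\ref{sec:entropy} proves Theorems~\ref{thm:main} and~\ref{thm:threshold}. Section~\ref{sec:examples} gives examples and a consequence for finite graphs, and Section~\ref{sec:conclusion} lists what remains open.

\subsection{Notation}
The symbols $\prob$ and $\E$ refer to a fixed network, while $\bP$ and $\bE$ also average over $(G,o)$. We write $\|\cdot\|$ for the $L^2(\prob)$ norm, $\avg$ for a uniform average over signs, $x_S=(x_v)_{v\in S}$, $x^A=\prod_{v\in A}x_v$, and $\la uv\ra_\beta=\E[x_ux_v]$. The subscript $\beta$ is dropped when it is clear. The events $v\in\K(u)$, $\K(u)\cap S\neq\emptyset$ and $|\K(u)|=\infty$ are written $u\lr v$, $u\lr S$ and $u\lr\infty$.

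We use two classical inequalities \citep[Chapter 3]{FV17}.
\begin{itemize}
\item \emph{Griffiths.} $\E[x^A]$ is nondecreasing in every $\theta_e$, and $\la uw\ra\ge\la uv\ra\la vw\ra$. Hence the limit in Definition~\ref{def:ising} exists and does not depend on the subgraphs, and $\la uv\ra\ge\theta_{uv}$ on edges. As a supremum of continuous nondecreasing functions, $\la uv\ra_\beta$ is left-continuous in $\beta$.
\item \emph{FKG.} In a finite Ising model with nonnegative couplings and arbitrary external fields, increasing functions have nonnegative covariance. Conditioning on some labels gives another such model, and the conditional mean of an increasing function is increasing in those labels.
\end{itemize}
Unimodularity is preserved by conditioning on an event that does not depend on the root. It is also preserved by adding random marks, such as $\omega$, whose law is determined by the unrooted network.

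\section{Double Current Bound}\label{sec:upper}
We first express the double current through two independent copies of the labels. We then repeat the calculation for the posterior.

\subsection{Two Copies of the Labels}
Let $G$ be finite. For $U\subseteq V$, let $E(U)$ be the set of edges inside $U$, and put
\begin{equation}
Z_U=\avg_{x\in\{\pm1\}^U}\prod_{uv\in E(U)}(1+\theta_{uv}x_ux_v)=\sum_{\eta\subseteq E(U)\text{ even}}\ \prod_{e\in\eta}\theta_e .
\end{equation}
For an edge set $F$, the same expansion gives
$\prob(\eta_1\cap F=\emptyset)=\E\prod_{uv\in F}(1+\theta_{uv}x_ux_v)^{-1}$.
By inclusion-exclusion, the limit in Definition~\ref{def:current} therefore exists and does not depend on the subgraphs. Since $\xi$ contains any given finite path with positive probability, percolation does not depend on the root.

For two labelings $x,x'$, let $\tau_v=x_vx'_v$. Checking the cases $\tau_u=\tau_v$ and $\tau_u\ne\tau_v$ gives
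\begin{equation}\label{eq:edge}
(1+\theta x_ux_v)(1+\theta x'_ux'_v)=(1-\theta^2)+\1\{\tau_u=\tau_v\}\,2\theta(\theta+x_ux_v).
\end{equation}
Multiply over the edges and expand, letting $\omega$ be the set of edges on which the second term is chosen. If $\omega$ has $k(\omega)$ clusters, the average of its term over $x$ and $\tau$ is
\begin{equation}\label{eq:weight}
W(\omega)=2^{|\omega|-|V|+k(\omega)}\prod_{e\notin\omega}(1-\theta_e^2)\sum_{\eta\subseteq\omega\text{ even}}\ \prod_{e\in\eta}\theta_e\prod_{e\in\omega\setminus\eta}\theta_e^2 .
\end{equation}
The power of $2$ is the number of even subsets of $\omega$. It thus counts the pairs $(\eta_1,\eta_2)$ of even subsets with symmetric difference $\eta$. Comparing with Definition~\ref{def:current}, we see that the double current has law $W(\omega)/Z_V^2$.

\begin{lemma}\label{lem:twopoint}
On every network,
$\prob(u\lr v)\le\la uv\ra^2\le\prob(u\lr v\text{ or }u\lr\infty)$.
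\end{lemma}

\begin{proof}
On a finite network, $\la uv\ra^2$ is the mean of $\tau_u\tau_v$ for two independent labelings. In the term indexed by $\omega$, the signs $\tau$ are uniform subject to being constant on clusters. Inserting $\tau_u\tau_v$ multiplies this term by $\1\{u\lr v\}$, so $\la uv\ra^2=\prob(u\lr v)$.

In a finite subgraph of an infinite network, the event $u\lr v$ contains the event that $u$ and $v$ are connected within the ball of radius $r$ around $u$. It is contained in the union of that event and the event that $\K(u)$ leaves the ball. Both events depend on finitely many edges. Pass to the limit of subgraphs, and then let $r\to\infty$.
\end{proof}

\subsection{No Recovery without Percolation}

\begin{lemma}\label{lem:perc}
On every network and for every $S\subseteq V\setminus\{o\}$,
\begin{equation}
\|\E(x_o\mid x_S)\|^2\le\prob(o\lr S\text{ or }o\lr\infty).
\end{equation}
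\end{lemma}

\begin{proof}
First let $G$ be finite. For $s\in\{\pm1\}^S$ and $U\supseteq S$, define $z_U(s)$ like $Z_U$, with the additional factor $\1\{x_S=s\}$ inside the average. Then $\sum_sz_U(s)=Z_U$ and $\prob(x_S=s)=z_V(s)/Z_V$. With $m(s)=\E(x_o\mid x_S=s)$, we have
\begin{equation*}
z_V(s)^2\big(1-m(s)^2\big)=\avg_{x,x'}\ (1-\tau_o)\,\1\{x_S=x'_S=s\}\prod_{uv\in E}(1+\theta_{uv}x_ux_v)(1+\theta_{uv}x'_ux'_v).
\end{equation*}
Expand by \eqref{eq:edge} and group the terms according to $K=\K(o)$. A nonzero term has $\tau=-1$ on $K$ and $\tau=1$ on $S$, so $K\cap S=\emptyset$. The sum over the edges inside $V\setminus K$ gives $z_{V\setminus K}(s)^2$. Hence
\begin{equation}\label{eq:cluster}
z_V(s)^2\big(1-m(s)^2\big)=\sum_{K\ni o,\ K\cap S=\emptyset}w(K)\,z_{V\setminus K}(s)^2,
\end{equation}
where $w(K)$ is the contribution of the edges meeting $K$ and does not depend on $s$. The factor $1-\tau_o$ has mean one over the two constant values of $\tau$ on $K$. The same grouping of the weights \eqref{eq:weight} therefore gives
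\begin{equation}
\prob(\K(o)=K)=w(K)\,Z_{V\setminus K}^2/Z_V^2 .
\end{equation}
In particular $w(K)\ge0$. Divide \eqref{eq:cluster} by $z_V(s)Z_V$, sum over $s$, and apply the Cauchy-Schwarz inequality:
\begin{equation*}
1-\E[m(x_S)^2]=\sum_{K}\frac{w(K)}{Z_V}\sum_s\frac{z_{V\setminus K}(s)^2}{z_V(s)}
\ge\sum_Kw(K)\frac{Z_{V\setminus K}^2}{Z_V^2}=1-\prob(o\lr S),
\end{equation*}
where $K$ ranges as in \eqref{eq:cluster}.

For infinite $G$ and finite $S$, pass to the limit as in Lemma~\ref{lem:twopoint}. Martingale convergence then covers infinite $S$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Apply Lemma~\ref{lem:perc} with $S=\R$, conditioned on $o\notin\R$, and take $\omega$ independent of $\R$. Given $\omega$, the set $\R$ misses $\K(o)$ with probability $(1-\rho)^{|\K(o)|-1}$, which is zero for an infinite cluster. The Cauchy-Schwarz inequality finishes the proof.
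\end{proof}

\section{Entropy Method}\label{sec:entropy}
We now show that percolation forces recovery. We study the posterior and the clusters separately, and combine the two in Section~\ref{sec:combine}.

\subsection{Posterior Correlations}
Replace every zero of $\tilde x$ by an independent fair sign, and call the result $y$. Given $x$, the \emph{noisy labels} $y_v$ are independent with means $\rho x_v$. The pair $(x,y)$ is again an Ising model, in which $y_v$ is the label of a new leaf joined to $v$ with parameter $\theta=\rho$.

It suffices to prove the inequalities of this subsection for a finite network and finitely many observations. The general case follows by first taking the limit of subgraphs, and then adding observations by martingale convergence.

\begin{lemma}\label{lem:local}
Let $Y$ be any family of labels or noisy labels. For all vertices $u,v$ and finite $A\subseteq V$,
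\begin{align}
\|\E(x_u\mid Y)\|&\ge\la uv\ra\,\|\E(x_v\mid Y)\|,\label{eq:move}\\
\|\E(x^A\mid Y)-\E x^A\|&\le3\sum_{v\in A}\|\E(x_v\mid Y)\|.\label{eq:prod}
\end{align}
\end{lemma}

\begin{proof}
The function $f=\E(x_v\mid Y)$ is increasing. By FKG conditionally on $x_v$,
\begin{equation*}
\Cov(x_u,f)\ge\Cov\big(\E(x_u\mid x_v),f\big)=\la uv\ra\|f\|^2 .
\end{equation*}
The left side is at most $\|\E(x_u\mid Y)\|\,\|f\|$, which gives \eqref{eq:move}.

Let $s=\sum_{v\in A}x_v$. Both $s+x^A$ and $s-x^A$ are increasing, and so is $g=\E(s+x^A\mid Y)$. By FKG, $\Cov(s-x^A,g)\ge0$. Therefore
\begin{equation*}
\V g=\Cov(s+x^A,g)\le2\Cov(s,g)\le2\|\E(s\mid Y)\|\sqrt{\V g}.
\end{equation*}
Now \eqref{eq:prod} follows from $\E(x^A\mid Y)=g-\E(s\mid Y)$.
\end{proof}

Put $q_v(\rho)=\|\E(x_v\mid\tilde x)\|^2$. Then
\begin{equation}\label{eq:q}
\Ov(\rho)^2\le\frac{q_o(\rho)-\rho}{1-\rho}\le\Ov(\rho).
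\end{equation}
Applying \eqref{eq:move} conditionally on $\R$ gives $q_u\ge\la uv\ra^2q_v$. So solvability does not depend on the root, and it fails if and only if $q_v(\rho)\to0$ for every $v$.

Call a vertex \emph{$M$-tame} if its degree is at most $M$ and all edges at it have weights in $[1/M,M]$. Define the posterior covariance
\begin{equation}
C_\rho(u,v)=\Cov(x_u,x_v\mid y).
\end{equation}

\begin{lemma}\label{lem:post}
On every network, the following hold for $0<\rho\le1/2$.
\begin{itemize}
\item[(i)] $1\ge C_\rho(u,w)\ge C_\rho(u,v)\,C_\rho(v,w)\ge0$ for all $u,v,w$.
\item[(ii)] If $u,v$ are adjacent and $M$-tame, then $C_\rho(u,v)\ge c$, for a constant $c=c(M,\beta)>0$.
\item[(iii)] $\sum_v\big(\E C_\rho(o,v)\big)^2\le\rho^{-2}$.
\item[(iv)] If recovery from few labels is not solvable, then $C_\rho(u,v)\to\la uv\ra$ in probability as $\rho\to0$.
\end{itemize}
\end{lemma}

\begin{proof}
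Given $y$, the labels form an Ising model with external fields, so FKG applies.

(i) Condition further on $x_v$. The conditional covariance of $x_u$ and $x_w$ is nonnegative. Their conditional means are affine in $x_v$ and have covariance $C_\rho(u,v)C_\rho(v,w)/C_\rho(v,v)$. Finally, $C_\rho(v,v)\le1$.

(ii) Condition further on all labels except $x_u$ and $x_v$. The two conditional means are increasing, so their covariance is nonnegative. The conditional law of $(x_u,x_v)$ is a two-vertex Ising model with coupling in $[\beta/M,\beta M]$ and fields of size at most $\beta M^2+1$. Its covariance is positive and continuous on this compact set of parameters.

(iii) Let $m=\E(x_o\mid y)$. Let $\partial_vm$ be half the difference between the values of $m$ at $y_v=1$ and $y_v=-1$. Given all observations except $y_v$, let $t$ be the mean of $x_v$ and $C'$ the covariance of $x_o$ and $x_v$. The observation $y_v$ then has law $(1+\rho y_vt)/2$, and Bayes' rule gives
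\begin{equation*}
\partial_vm=\frac{\rho\,C'}{1-\rho^2t^2},\qquad C_\rho(o,v)=\frac{(1-\rho^2)\,C'}{(1+\rho y_vt)^2}.
\end{equation*}
Averaging the second identity over $y_v$ yields
\begin{equation}\label{eq:deriv}
\E C_\rho(o,v)=\frac{1-\rho^2}{\rho}\,\E[\partial_vm].
\end{equation}
Given $x$, the variables $(y_v-\rho x_v)/\sqrt{1-\rho^2}$ are orthonormal. Their inner products with $m$ are $\sqrt{1-\rho^2}\,\E(\partial_vm\mid x)$. Since $|m|\le1$, Bessel's inequality followed by Jensen's inequality over $x$ gives $\sum_v(\E\partial_vm)^2\le(1-\rho^2)^{-1}$. Combine this with \eqref{eq:deriv}.

(iv) Since $y$ is generated from $\tilde x$, we have $\|\E(x_v\mid y)\|^2\le q_v(\rho)\to0$ for every $v$. By \eqref{eq:prod}, also $\E(x_ux_v\mid y)\to\la uv\ra$ in $L^2$.
\end{proof}

\subsection{Trees Inside the Clusters}
When correlations vanish at infinity, the double current cannot have just one or two infinite clusters.

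\begin{lemma}\label{lem:three}
Fix a network and $p>0$. Suppose that for all $k\in\mathbb{N}$ and $\epsilon>0$ there are vertices $v_1,\dots,v_k$ with $\prob(v_i\lr\infty)\ge p$ and $\sum_{i<j}\la v_iv_j\ra^2\le\epsilon$. Then, with positive probability, $\omega$ has at least three infinite clusters.
\end{lemma}

\begin{proof}
Take $k\ge6/p$ and $\epsilon=p/3$. The number $N$ of indices with $v_i\lr\infty$ satisfies $kp\le\E N\le2+k\prob(N\ge3)$, so $\prob(N\ge3)\ge2p/3$. By Lemma~\ref{lem:twopoint}, the probability that two of the $v_i$ share a cluster is at most $p/3$.
\end{proof}

\begin{lemma}\label{lem:forest}
Let $(G,o)$ be unimodular, and suppose that $\omega$ has at least three infinite clusters with positive probability. Then there are $M<\infty$ and a random forest $\F\subseteq\omega$ such that $(G,\omega,\F,o)$ is unimodular and
\begin{itemize}
\item every vertex of $\F$ is $M$-tame and has degree at least $2$ in $\F$;
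\item $\bP(\deg_\F(o)\ge3)>0$.
\end{itemize}
\end{lemma}

\begin{proof}
Give the edges independent uniform marks in $[0,1]$. Delete from $\omega$ every edge that has the largest mark on some finite cycle of $\omega$. This leaves a forest $\F_0$, the free minimal spanning forest.

\emph{Step 1: $\F_0$ branches.} Fix a network on which three infinite clusters occur with positive probability. Choose a ball $\Lambda$ that meets three of them with positive probability, and a spanning tree $T$ of $\Lambda$. On this event, deleting $\Lambda$ from $\omega$ leaves at least three infinite components joined to $\Lambda$ by edges of $\omega$. The latter property involves only edges outside $E(\Lambda)$, so it is independent of the marks and of $\xi\cap E(\Lambda)$. With positive probability it therefore holds together with the following: $T\subseteq\omega$, and the edges of $T$ have smaller marks than all other edges meeting $\Lambda$.

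Work on this event. A cycle through an edge of $T$ also contains an edge outside $T$ that meets $\Lambda$. Hence $T\subseteq\F_0$. Let $D$ be one of the three infinite components. Start with $U=\Lambda$, and repeatedly add to $U$ the endpoint of the edge of $\omega$ with the smallest mark between $U$ and $D\setminus U$. Every edge of $\omega$ leaving $D\setminus U$ ends in $U$. So a cycle through the chosen edge contains another edge between these sets, with a larger mark, and the chosen edge belongs to $\F_0$. Thus the tree of $\F_0$ containing $\Lambda$ has infinitely many vertices in each of the three components. It therefore has a vertex from which three edge-disjoint infinite paths start.

Let $\F_1$ be the union of the doubly infinite paths in $\F_0$. All its degrees are at least $2$, and with positive probability some degree is at least $3$. By \eqref{eq:mtp}, $\bP(\deg_{\F_1}(o)\ge3)>0$.

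\emph{Step 2: truncation.} For a random subgraph $H$, put
\begin{equation*}
\Delta(H)=\bE[\deg_H(o)]-2\,\bP(o\in H).
\end{equation*}
Then $\Delta(\F_1)\in(0,\infty]$. Let $H_0$ have the same vertices as $\F_1$, but only those edges whose endpoints are both $M$-tame. By monotone convergence, $\Delta(H_0)>0$ for large $M$.

Obtain $H_{j+1}$ from $H_j$ by deleting all vertices of degree at most $1$. Let each deleted vertex of degree $1$ send unit mass to both endpoints of its edge. By \eqref{eq:mtp}, the expected degree of $o$ drops by at most twice the probability that $o$ is deleted. Hence $\Delta(H_{j+1})\ge\Delta(H_j)$. The degrees are at most $M$, so $\F=\bigcap_jH_j$ satisfies $\Delta(\F)>0$. All its degrees are at least $2$, and both claims follow.
\end{proof}

\subsection{Recovery from Percolation}\label{sec:combine}
The next proposition allows the labels and the current to have different signal strengths. This is what will give Theorem~\ref{thm:threshold}.

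\begin{proposition}\label{prop:entropy}
Let $(G,o)$ be unimodular. Suppose that the double current at $\beta$ has at least three infinite clusters with positive probability. Then there is $\beta_0\in(0,\beta)$ such that, for every $\beta'>\beta_0$, recovery from few labels at $\beta'$ is solvable with positive probability.
\end{proposition}

\begin{proof}
Take $\F$ from Lemma~\ref{lem:forest}. In this proof, degrees and adjacency refer to $\F$.

\emph{Step 1: a stationary walk.} Let $\bar d=\bE\deg(o)\in(0,M]$. Bias the law of $(G,\omega,\F,o)$ by $\deg(o)/\bar d$. Put $X_0=o$, let $X_1$ be a uniform neighbor of $o$, and let $X_{t+1}$ be a uniform neighbor of $X_t$ other than $X_{t-1}$. Write $\hE$ for the resulting expectation. For a nonnegative invariant function $\Phi$ of the marked network and a directed edge, \eqref{eq:mtp} gives
\begin{align*}
\bar d\,\hE\Phi(X_1,X_2)&=\bE\sum_{v\sim o}\ \sum_{w\sim v,\,w\ne o}\frac{\Phi(v,w)}{\deg(v)-1}
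=\bE\sum_{u\sim o}\ \sum_{w\sim o,\,w\ne u}\frac{\Phi(o,w)}{\deg(o)-1}\\
&=\bE\sum_{w\sim o}\Phi(o,w)=\bar d\,\hE\Phi(X_0,X_1).
\end{align*}
So the network seen from the walk is stationary. The entropy per step of the walk is
\begin{equation}
\kappa=\hE\log(\deg(X_0)-1)>0 .
\end{equation}
For $b>0$ and $t\ge1$, define
\begin{equation}
\alpha_t(b)=-\hE\log\la X_0X_t\ra_b,\qquad \alpha=\inf_{t\ge1}\frac{\alpha_t(\beta)}{t}.
\end{equation}
Tameness gives $\tanh(b/M)^t\le\la X_0X_t\ra_b\le1$. Thus $\alpha_t$ is finite, nonnegative, nonincreasing and left-continuous. Choose $L$ with $\alpha_L(\beta)/L<\alpha+\kappa/2$, and then $\beta_0\in(0,\beta)$ such that
\begin{equation}\label{eq:choice}
\frac{\alpha_L(\beta')}{L}<\alpha+\frac\kappa2\qquad\text{for all }\beta'>\beta_0 .
\end{equation}

\emph{Step 2: the posterior decays faster.} Fix $\beta'>\beta_0$ and $\rho\le1/2$. Let $C_\rho$ be the posterior covariance for labels of strength $\beta'$. The quantities
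\begin{equation}
D_\rho(u,v)=\E C_\rho(u,v),\qquad \lambda_\rho(u,v)=-\E\log C_\rho(u,v)
\end{equation}
depend only on $(G,u,v)$. By Jensen's inequality, $-\log D_\rho\le\lambda_\rho$. By Lemma~\ref{lem:post}(i) and (ii), $\lambda_\rho$ satisfies the triangle inequality, and
\begin{equation}\label{eq:bounded}
c^t\le C_\rho(X_0,X_t)\le1,\qquad c=c(M,\beta')>0 .
\end{equation}

Let $N_t=\prod_{s=1}^{t-1}(\deg(X_s)-1)$. Including the initial bias, each path of length $t$ from $o$ in $\F$ receives weight $1/(\bar dN_t)$. Since $\F$ is a forest inside $\omega$, these paths end at distinct vertices of $\K(o)$. Lemma~\ref{lem:twopoint} and Lemma~\ref{lem:post}(iii) now give
\begin{equation}\label{eq:key}
\hE\left[N_t\,\frac{D_\rho(X_0,X_t)^2}{\la X_0X_t\ra_\beta^2}\right]
\le\frac1{\bar d}\,\bE\sum_v\prob(o\lr v)\frac{D_\rho(o,v)^2}{\la ov\ra_\beta^2}
\le\frac1{\bar d}\,\bE\sum_vD_\rho(o,v)^2\le\frac1{\bar d\rho^2}.
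\end{equation}
The last bound does not depend on $t$. Taking logarithms and using Jensen's inequality and stationarity,
\begin{equation*}
(t-1)\kappa+2\alpha_t(\beta)-2\,\hE\lambda_\rho(X_0,X_t)\le\log\frac1{\bar d\rho^2}.
\end{equation*}
Put $t=kL$. We have $\alpha_t(\beta)\ge t\alpha$ by definition. The triangle inequality and stationarity give $\hE\lambda_\rho(X_0,X_t)\le k\,\hE\lambda_\rho(X_0,X_L)$. Divide by $2t$ and let $k\to\infty$ to obtain
\begin{equation}\label{eq:gap}
\frac{\hE\lambda_\rho(X_0,X_L)}{L}\ge\alpha+\frac\kappa2\qquad\text{for every }\rho\in(0,1/2].
\end{equation}

\emph{Step 3: the limit $\rho\to0$.} Suppose that recovery at $\beta'$ is almost surely not solvable. By Lemma~\ref{lem:post}(iv), \eqref{eq:bounded} and bounded convergence, the left side of \eqref{eq:gap} tends to $\alpha_L(\beta')/L$. This contradicts \eqref{eq:choice}.
\end{proof}

\begin{lemma}\label{lem:mono}
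Let $(G,o)$ be unimodular and $\beta'\ge\beta$. Almost surely, if the double current at $\beta$ percolates, then recovery from few labels at $\beta'$ is solvable.
\end{lemma}

\begin{proof}
Suppose that, with positive probability, the current percolates at $\beta$ and recovery is not solvable at $\beta'$. This event does not depend on the root, so we may condition on it.

For every vertex $u$ and $\epsilon>0$, only finitely many $v$ satisfy $\la uv\ra_{\beta'}\ge\epsilon$. Otherwise, list infinitely many of them and estimate $x_u$ by the first revealed label on the list. This estimator has correlation at least $\epsilon$ with $x_u$, so $q_u(\rho)\ge\epsilon^2$ for all $\rho$, a contradiction. By Griffiths' inequality, the same finiteness holds at $\beta$.

For rational $p>0$, let $U_p=\{v:\prob(v\lr\infty)\ge p\}$. Almost surely $o\in U_p$ for some $p$, and $G$ is infinite. Whenever $U_p$ is finite and nonempty, let every vertex spread unit mass evenly over $U_p$. Each vertex of $U_p$ then receives infinite mass. By \eqref{eq:mtp}, $U_p$ is therefore almost surely infinite when it contains $o$.

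We can now choose vertices of $U_p$ one at a time, with pairwise correlations as small as we wish. Lemma~\ref{lem:three} gives three infinite clusters with positive probability. By Proposition~\ref{prop:entropy}, recovery at $\beta'$ is solvable with positive probability, contrary to the conditioning.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\mathcal{T}$ be the tail $\sigma$-field of the labels. By reverse martingale convergence, (b) says that $\|\E(x_o\mid\mathcal{T})\|>0$.

With probability at least $1-\rho|B_r|$, no label in $B_r$ is revealed. Hence
\begin{equation*}
q_o(\rho)\le\rho|B_r|+\|\E(x_o\mid x_{V\setminus B_r})\|^2 .
\end{equation*}
Letting $\rho\to0$ and then $r\to\infty$, and using \eqref{eq:q}, shows that (a) implies (b). Lemma~\ref{lem:perc} with $S=V\setminus B_r$ gives $\|\E(x_o\mid\mathcal{T})\|^2\le\prob(o\lr\infty)$, so (b) implies (d). Lemma~\ref{lem:mono} with $\beta'=\beta$ shows that (d) implies (a).

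Clearly (b) implies (c). If (b) fails, apply Lemma~\ref{lem:local} with $Y=x_{V\setminus B_r}$ and let $r\to\infty$. This gives first $\E(x_v\mid\mathcal{T})=0$ for every $v$, and then $\E(x^A\mid\mathcal{T})=\E x^A$ for every finite $A$. These products span a dense subspace of $L^2$, so $\mathcal{T}$ is trivial.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
For each $\beta$, the equivalent conditions have probability $0$ or $1$ by ergodicity. By Lemma~\ref{lem:mono}, if they hold at $\beta$, they hold at every $\beta'\ge\beta$. This defines $\beta_*$.

Suppose that they hold at $\beta_*\in(0,\infty)$. It suffices to verify the hypothesis of Lemma~\ref{lem:three} at $\beta_*$. Proposition~\ref{prop:entropy} then gives recovery at some $\beta'<\beta_*$, a contradiction.

In case (i), the inequality $\la ov\ra\ge\la ou\ra\la uv\ra$ shows that $\la uv\ra\to0$ as $v\to\infty$, for every $u$. We choose the vertices from $U_p$ as in the proof of Lemma~\ref{lem:mono}.

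In case (ii), let $P$ be the transition matrix of simple random walk on $G$. Nonamenability means that its norm $\gamma$ on $\ell^2(V)$ is less than $1$. For $\beta<\beta_*$ all clusters are finite, so Lemma~\ref{lem:twopoint} and \eqref{eq:mtp} give
\begin{equation*}
\sum_vP^t(o,v)\la ov\ra_\beta^2=\E\sum_{v\in\K(o)}P^t(o,v)=\E\Bigg[\frac1{|\K(o)|}\sum_{u,v\in\K(o)}P^t(u,v)\Bigg]\le\gamma^t .
\end{equation*}
By left-continuity, the first sum is at most $\gamma^t$ at $\beta_*$ as well. Let $v_i$ be the position of simple random walk at time $it$. Then $\sum_{i<j\le k}\la v_iv_j\ra_{\beta_*}^2$ has mean at most $k^2\gamma^t$, which is small for large $t$. By transitivity, $\prob(v\lr\infty)$ has the same positive value for all $v$.
\end{proof}

\section{Examples}\label{sec:examples}

\paragraph{Planted bisection.} On the Poisson tree, $\K(o)$ is a Poisson branching process with mean $d\theta^2=\mathrm{SNR}$. Theorem~\ref{thm:main} returns the KS threshold, including failure at $\mathrm{SNR}=1$.

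\paragraph{Networks of cliques.} Let each vertex lie in a Poisson number of $k$-cliques, with mean $\ell$, glued together in a tree-like way, and take $\theta_e\equiv\theta$. An edge set is even exactly when it is even in each clique, so the double currents of different cliques are independent. Let $c_k$ be the correlation of two labels in one clique. By Lemma~\ref{lem:twopoint}, $\K(o)$ is a branching process with mean $\ell(k-1)c_k^2$. For triangles, recovery from few labels is therefore solvable with positive probability if and only if
\begin{equation}
2\ell\left(\frac{\theta}{1-\theta+\theta^2}\right)^2>1 .
\end{equation}

\paragraph{Nonamenable Cayley graphs.} Products of trees and Cayley graphs of surface groups have no such recursion. On every nonamenable Cayley graph, Theorem~\ref{thm:threshold} shows that recovery is solvable exactly for $\beta>\beta_*$, and Corollary~\ref{cor:ks} gives $\tanh\beta_*\le\sqrt{p_c(G)}$.

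\paragraph{Finite graphs.} Consider any sequence of random labeled graphs whose neighborhood of a uniform vertex converges in law to $(G,o,x)$, where $J\equiv1$ and $x\sim\mu_{G,\beta}$ given $G$. Reveal each label with probability $\rho$. Let $\Ov_{n,r}(\rho)$ be the best expected overlap at a uniform unrevealed vertex, among rules that see only its ball of radius $r$.

\begin{corollary}
The limit $\lim_{\rho\to0}\lim_{r\to\infty}\lim_{n\to\infty}\Ov_{n,r}(\rho)$ is positive if and only if the double current on $G$ percolates with positive probability.
\end{corollary}

\begin{proof}
There are countably many labeled balls of radius $r$, so their laws converge in total variation. The limit in $n$ is thus the best overlap on $(G,o)$ from the ball of radius $r$. By martingale convergence, this tends to $\bE[\Ov(\rho)]$ as $r\to\infty$. The network $(G,o)$ is unimodular, so Theorem~\ref{thm:main} and bounded convergence finish the proof.
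\end{proof}

\section{Conclusion}\label{sec:conclusion}
On trees, the threshold for learning from few labels coincides with that of percolation with probability $\theta^2$. We have shown that the coincidence persists on all unimodular networks, once two random even subgraphs are added to account for the cycles. Revealed labels also serve as a tool in the proof. They make the mean posterior correlations square summable, and the limit $\rho\to0$ then decides extremality, a question in which no labels are revealed at random.

We leave three questions open. First, Lemma~\ref{lem:twopoint} and Theorem~\ref{thm:upper} rule out recovery when $\sum_v\la ov\ra^2<\infty$. We have not shown that $\beta_*$ is the point where this sum begins to diverge on every Cayley graph. By Theorem~\ref{thm:main}, that statement is equivalent to the subcritical double current having finite expected cluster size. Second, our lower bound on the overlap is qualitative, and we do not know whether a weighted vote of the revealed labels succeeds throughout the solvable region. Third, unimodularity is used only to show that percolation implies recovery, and we do not know whether it is needed there.

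\end{document}
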